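\documentclass[journal]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the High Probability Regret Bound for Online Distributed Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In this paper, a short proof is given of the high probability dynamic regret bound of Qin and Lu for online distributed zeroth-order mirror descent with non-zero-mean noises over a time-varying digraph.
Different from the existing analysis, the proof uses no products of weight matrices and no rate of consensus.
Instead, two applications of the triangle inequality show that the disagreement along the active edges is paid for by the decrease of the sum of pairwise distances between the agents, up to the size of the gradient steps.
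Furthermore, the effect of clipping is controlled by one pointwise inequality, and the rest of the regret is reduced to one bounded scalar sequence.
The proof is self-contained and yields the full bound, with explicit constants and for all agents simultaneously.
\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{nline} distributed optimization asks a network of agents to follow the minimizer of a changing global objective, of which each agent sees only one part. The loss accumulated against the moving minimizer is the dynamic regret, and it is usually bounded in terms of the distance that the minimizer travels \cite{zinkevich}.

Such bounds are known for several kinds of feedback. For exact or unbiased gradients, distributed mirror descent is analyzed in \cite{shahrampour}. For heavy-tailed stochastic gradients, a high probability bound for a clipped method is obtained in \cite{yang}. When only function values are available, higher-order smoothness can be exploited by the kernel estimators of \cite{polyak}, \cite{bach}, and a coordinate-wise version for networks with adversarial noise is given in \cite{akhavan}. Qin and Lu \cite{qin} combine mirror descent, clipping and a kernel estimator. Their main theorem bounds the dynamic regret with high probability when the noises have bounded second moments and need not be centered.

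The proof in \cite{qin}, which is the only one known to us, rests on five lemmas. The geometric convergence of products of weight matrices is imported from \cite{nedic}. The state recursion is then unrolled, so that the distance of each agent from the network average is bounded at each time by a convolution. The related analyses in \cite{shahrampour}, \cite{yang} also rely on geometric mixing. The clipping bias is estimated as in \cite{gorbunov}, through a centered second moment, two indicator functions, and the inequalities of H\"older and Markov.

In this paper, the same theorem is proved without these tools. The main observation is that the regret depends only on the disagreement \emph{summed over time}, and that this sum can be bounded by telescoping. The potential is the sum of all pairwise distances between the agents. Averaging decreases it simply because each agent is at distance zero from itself. This replaces both the theorem on matrix products and the unrolled recursion, and two terms of the original bound never appear. Moreover, the three lemmas of \cite{qin} on the estimator give way to one bias estimate and one exponential moment, and the Bregman terms form a single telescoping sum.

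Several ingredients are borrowed. The kernel computation is that of \cite{polyak}--\cite{akhavan}. Bounding the clipping bias by an uncentered moment is a known device; see, e.g., \cite[Lemma 3]{du}. The mirror descent estimate is a rearrangement of the argument in \cite{beck}, \cite{shahrampour}, and the concentration step is Azuma's \cite{azuma}. Our contribution is the network argument in Lemma \ref{le-net} and the resulting short route to the theorem. That lemma is related to the total $s$-energy of \cite{chazelle}, which also sums edge lengths over time, and to the Lyapunov analyses of averaging by the sample variance \cite{noot} and by weighted sums of sorted scalar states \cite{hendrickx}. It needs neither sorting nor cuts, and we have not seen it used in a regret analysis.

{\emph{\textbf{Notations}}}. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb{R}^m$, $e_q$ for the $q$-th coordinate vector, and $[x]_q$ for the $q$-th coordinate of $x$. The indices $i,j,k$ range over the agents, and $q$ ranges over $\{1,\ldots,m\}$.

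\section{Problem formulation}\label{se2}

The model and the algorithm below are those of \cite{qin}.

\subsection{Graph theory}

The agents $\mathcal{V}=\{1,\ldots,n\}$ communicate at time $t$ over a digraph $\mathcal{G}(t)$ with edge set $\mathcal{E}(t)$ and weight matrix $A(t)=(a_{ij}(t))$. Let $\mathcal{N}_i(t)=\{j:(j,i)\in\mathcal{E}(t)\}\cup\{i\}$. For a fixed $l\in(0,1)$, the weights satisfy $a_{ij}(t)\geq l$ when $j\in\mathcal{N}_i(t)$, and $a_{ij}(t)=0$ otherwise.

\begin{assumption}\label{as1}
Every $A(t)$ is doubly stochastic. There is a positive integer $U$ such that the union of the graphs $\mathcal{G}(t)$ over each block $pU\leq t<(p+1)U$, $p=0,1,\ldots$, is strongly connected.
\end{assumption}

\subsection{Distributed optimization}

In round $t$, agent $i$ chooses $x_i(t)\in\Omega\subseteq\mathbb{R}^m$ and then observes noisy values of $f_i^t:\mathbb{R}^m\to\mathbb{R}$. Let $x^*(t)$ be a minimizer of $f^t=\frac1n\sum_i f_i^t$ over $\Omega$. The dynamic regret of agent $i$ and the path length of the minimizers are
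\begin{align*}
\mathcal{R}_i^d(T)&=\sum_{t=1}^T\big(f^t(x_i(t))-f^t(x^*(t))\big),\\
\Xi_T&=\sum_{t=1}^T\|x^*(t+1)-x^*(t)\|,\qquad \Xi_0=0.
\end{align*}

\begin{assumption}\label{as2}
The set $\Omega$ is convex and compact, with diameter at most $B$. Each $f_i^t$ is convex and differentiable, and $\|\nabla f_i^t\|\leq G$ on $\Omega$.
\end{assumption}

\begin{assumption}\label{as3}
There are $\epsilon\geq2$ and $H>0$ such that, with $\ell$ the largest integer below $\epsilon$, for all $x,y\in\mathbb{R}^m$,
\begin{equation}\label{holder}
\Big|f_i^t(y)-\sum_{|\rho|\leq\ell}\frac{\partial^\rho f_i^t(x)}{\rho!}(y-x)^\rho\Big|\leq H\|y-x\|^\epsilon
\end{equation}
where $\rho$ runs over multi-indices.
\end{assumption}

As in \cite{qin}, $L_0$ denotes a common Lipschitz constant of the gradients $\nabla f_i^t$ on the region where the functions are evaluated.

\subsection{Algorithm design}

Let $K:[-1,1]\to\mathbb{R}$ be a kernel with $\int rK(r)dr=2$ and $\int r^aK(r)dr=0$ for $a=0,2,3,\ldots,\ell$, such that $\kappa=\int K^2(r)dr$ and $\kappa_\epsilon=\int|r|^\epsilon|K(r)|dr$ are finite. Agent $i$ draws a perturbation $r=r_i(t)$ and estimates the gradient at $x=x_i(t)$ by the vector $\widehat g_i(t)$ with coordinates
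\begin{equation}\label{est}
\begin{split}
[\widehat g_i(t)]_q=\Big(&\frac{f_i^t(x+\gamma_tre_q)-f_i^t(x-\gamma_tre_q)}{2\gamma_t}\\
&+\xi_{i,q}(t)\Big)K(r)
\end{split}
\end{equation}
where $\gamma_t>0$ and $\xi_{i,q}(t)$ is the adverse noise.

Let $\mathcal{F}_t$ be the history of the network before the perturbations and noises of round $t$, and write $\mathbb{E}_t=\mathbb{E}[\,\cdot\,|\mathcal{F}_t]$. The data $A(t)$, $f_i^t$ and $x^*(t)$ are fixed in advance or, more generally, $\mathcal{F}_t$-measurable.

\begin{assumption}\label{as4}
Given $\mathcal{F}_t$, the perturbation $r_i(t)$ is uniform on $[-1,1]$ and independent of $\xi_{i,q}(t)$, and $\mathbb{E}_t[\xi_{i,q}(t)^2]\leq\sigma^2$, for every $i$ and $q$.
\end{assumption}

Let $\phi$ be differentiable and $\mu$-strongly convex on $\Omega$. Its Bregman divergence $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$ is then at least $\frac\mu2\|x-y\|^2$.

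\begin{assumption}\label{as5}
$D_\phi(x,y)$ is $L_1$-Lipschitz in $x$ and convex in $y$.
\end{assumption}

\noindent\rule{\columnwidth}{1pt}\\
\emph{Algorithm 1 (Qin and Lu \cite{qin})}\\
\rule[0.5\baselineskip]{\columnwidth}{1pt}\\
\textbf{Initialization:} Fix $x_i(1)\in\Omega$ and deterministic sequences $\alpha_t\geq2G$, $\gamma_t>0$ and $\beta_t\in(0,1]$, with $\beta_t$ non-increasing.\\
\textbf{Iteration:} In round $t\geq1$, agent $i$ forms (\ref{est}) and sets
\begin{align}
\widetilde g_i(t)&=\min\big\{1,\alpha_t/\|\widehat g_i(t)\|\big\}\,\widehat g_i(t),\label{clip}\\
y_i(t)&=\sum_j a_{ij}(t)x_j(t),\label{mix}\\
x_i(t+1)&=\underset{x\in\Omega}{\operatorname{argmin}}\big\{\beta_t\langle x,\widetilde g_i(t)\rangle+D_\phi(x,y_i(t))\big\}.\label{md}
\end{align}
\rule[0.5\baselineskip]{\columnwidth}{1pt}

\begin{remark}
Three conventions that \cite{qin} uses tacitly are written out above. The bound $a_{ii}(t)\geq l$ is required by its Lemma 1. The constant $L_0$ is applied at the query points $x_i(t)+se_q$, $|s|\leq\gamma_t$, in its Lemma 3. The conditions on the perturbations and noises are applied conditionally on the past in its Lemmas 2--4. No independence between different agents is assumed.
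\end{remark}

\section{Main results}\label{se3}

We first state the regret bound with explicit constants. Define $\Gamma=4n^2U/l$ and
\begin{equation}\label{nu}
\nu_t=\frac{\sqrt m\,\kappa_\epsilon H}{2}\gamma_t^{\epsilon-1}+\frac{m\kappa}{4\alpha_t}\big((G+L_0\gamma_t)^2+\sigma^2\big).
\end{equation}

\begin{theorem}\label{th1}
Let Assumptions \ref{as1}--\ref{as5} hold, and fix $T\geq1$, $\delta\in(0,1)$ and $\theta>0$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $i\in\mathcal{V}$ simultaneously,
\begin{equation}\label{explicit}
\begin{split}
\mathcal{R}_i^d(T)\leq{}&2\Gamma GB+\frac{1+\Gamma}{\mu}\sum_{t=1}^T\alpha_t^2\beta_t+\frac{L_1(B+\Xi_T)}{\beta_{T+1}}\\
&+B\sum_{t=1}^T\nu_t+2\theta B^2\sum_{t=1}^T\alpha_t^2+\frac1\theta\ln\frac1\delta.
\end{split}
\end{equation}
In particular, the choice $\theta=1/\sqrt T$ gives
\begin{equation}\label{order}
\begin{split}
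\mathcal{R}_i^d(T)\leq\mathcal{O}\Big(&\sum_{t=1}^T\Big(\alpha_t^2\beta_t+\frac{\alpha_t^2}{\sqrt T}+\gamma_t^{\epsilon-1}+\frac{\gamma_t^2+1}{\alpha_t}\Big)\\
&+\frac{1+\Xi_T}{\beta_{T+1}}+\sqrt T\ln\frac1\delta\Big)
\end{split}
\end{equation}
where the hidden constant does not depend on $T$, $\delta$ or the sequences $\alpha_t,\beta_t,\gamma_t$.
\end{theorem}

\begin{corollary}\label{co1}
Let Assumptions \ref{as1}--\ref{as5} hold, and take $\alpha_t=t^a+2G$, $\beta_t=t^b$, $\gamma_t=t^c$ with $0<a<\frac12$, $-1<b<-2a$, $c<0$. With probability at least $1-\delta$, for all $i\in\mathcal{V}$,
\begin{equation*}
\begin{split}
\mathcal{R}_i^d(T)\leq\mathcal{O}\big(&T^{1+2a+b}+T^{1+(\epsilon-1)c}+T^{1-a}\\
&+(1+\Xi_T)T^{-b}+T^{\frac12+a}\sqrt{\ln(1/\delta)}\big).
\end{split}
\end{equation*}
\end{corollary}

The bound of \cite[Theorem 1]{qin} is (\ref{order}) with the nonnegative terms
\begin{equation*}
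\sum_{t=1}^T\lambda^{t-1}+\sum_{t=1}^T\sum_{s=1}^{t-1}\alpha_s\beta_s\lambda^{t-1-s}
\end{equation*}
added inside $\mathcal{O}(\cdot)$, where $\lambda\in(0,1)$ is a mixing rate of the network. Theorem \ref{th1} therefore contains it.

Corollary \ref{co1} follows from (\ref{explicit}) by taking $\theta=T^{-\frac12-a}\sqrt{\ln(1/\delta)}$ and summing powers of $t$. It gives sublinear regret when $\Xi_T=o(T^{1+b})$, which is the condition found in \cite{qin}. The corollary printed in \cite{qin} has $T^{1-a+2c}$ in place of $T^{1-a}$. That version does not follow from the theorem, whose term $\sum_t1/\alpha_t$ has order $T^{1-a}$, and we do not claim it.

The proof of Theorem \ref{th1} uses three lemmas. The first one bounds the bias of the clipped estimator.

\begin{lemma}\label{le-bias}
Under Assumptions \ref{as2}--\ref{as4}, for all $i$ and $t$,
\begin{equation*}
\|\mathbb{E}_t[\widetilde g_i(t)]-\nabla f_i^t(x_i(t))\|\leq\nu_t.
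\end{equation*}
\end{lemma}

\begin{IEEEproof}
We drop $i$ and $t$ from the notation, except in $\mathbb{E}_t$. Let $p$ be the Taylor polynomial of degree $\ell$ of $s\mapsto f(x+se_q)$ at $0$. Since $r$ has density $\frac12$, the kernel conditions and the independence of $r$ and $\xi_q$ give
\begin{equation*}
\mathbb{E}_t[p(\pm\gamma r)K(r)]=\pm\gamma[\nabla f(x)]_q,\qquad\mathbb{E}_t[\xi_qK(r)]=0.
\end{equation*}
By (\ref{holder}), $f(x\pm\gamma re_q)$ differs from $p(\pm\gamma r)$ by at most $H|\gamma r|^\epsilon$. Hence each coordinate of $\mathbb{E}_t[\widehat g]-\nabla f(x)$ is at most $\frac12\kappa_\epsilon H\gamma^{\epsilon-1}$ in absolute value, so its norm is at most the first term of (\ref{nu}).

By the mean value theorem, the difference quotient in (\ref{est}) is at most $G+L_0\gamma$ in absolute value. As $\mathbb{E}_t[K^2(r)]=\kappa/2$, it follows that $\mathbb{E}_t\|\widehat g\|^2\leq m\kappa((G+L_0\gamma)^2+\sigma^2)$. Moreover, (\ref{clip}) and $(\|\widehat g\|-2\alpha)^2\geq0$ give
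\begin{equation*}
\|\widetilde g-\widehat g\|=\max\{\|\widehat g\|-\alpha,0\}\leq\frac{\|\widehat g\|^2}{4\alpha}.
\end{equation*}
Thus $\mathbb{E}_t\|\widetilde g-\widehat g\|$ is at most the second term of (\ref{nu}).
\end{IEEEproof}

The other two lemmas hold on every sample path. Define
\begin{equation*}
\eta_t=\frac{\alpha_t\beta_t}{\mu},\qquad Z_t=\frac1n\sum_i\langle\widetilde g_i(t),y_i(t)-x^*(t)\rangle.
\end{equation*}
The next lemma collects what is needed from the mirror step.

\begin{lemma}\label{le-md}
Under Assumptions \ref{as1}, \ref{as2} and \ref{as5}, for all $i$ and $t$,
\begin{equation}\label{step}
\|x_i(t+1)-y_i(t)\|\leq\eta_t,
\end{equation}
and
\begin{equation}\label{linear}
\sum_{t=1}^TZ_t\leq\sum_{t=1}^T\alpha_t\eta_t+\frac{L_1(B+\Xi_T)}{\beta_{T+1}}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $x^+=x_i(t+1)$, $y=y_i(t)$ and $g=\widetilde g_i(t)$, so that $\|g\|\leq\alpha_t$. For $u\in\Omega$, the optimality condition of (\ref{md}) reads
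\begin{equation*}
\begin{split}
\beta_t\langle g,x^+-u\rangle&\leq\langle\nabla\phi(x^+)-\nabla\phi(y),u-x^+\rangle\\
&=D_\phi(u,y)-D_\phi(u,x^+)-D_\phi(x^+,y).
\end{split}
\end{equation*}
Taking $u=y$ gives $\mu\|x^+-y\|^2\leq\alpha_t\beta_t\|x^+-y\|$, which is (\ref{step}). Taking $u=x^*(t)$ and using (\ref{step}) gives
\begin{equation}\label{one}
\langle g,y-u\rangle\leq\alpha_t\eta_t+\frac{D_\phi(u,y)-D_\phi(u,x^+)}{\beta_t}.
\end{equation}

Let $V_t=\frac1n\sum_iD_\phi(x^*(t),x_i(t))$. By convexity and double stochasticity, the average of $D_\phi(u,y)$ over $i$ is at most $V_t$. By the Lipschitz property, the average of $D_\phi(u,x^+)$ is at least $V_{t+1}-L_1(\Xi_t-\Xi_{t-1})$, and $0\leq V_t\leq L_1B$. Therefore $P_t=L_1(B+\Xi_{t-1})-V_t$ is nonnegative, and averaging (\ref{one}) yields
\begin{equation*}
Z_t-\alpha_t\eta_t\leq\frac{P_{t+1}-P_t}{\beta_t}\leq\frac{P_{t+1}}{\beta_{t+1}}-\frac{P_t}{\beta_t}.
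\end{equation*}
Summing over $t$ proves (\ref{linear}).
\end{IEEEproof}

We now turn to the network and bound the disagreement $d_t=\max_{i,j}\|x_i(t)-x_j(t)\|$, summed over time.

\begin{lemma}\label{le-net}
Under Assumptions \ref{as1} and \ref{as2}, inequality (\ref{step}) implies
\begin{equation*}
\sum_{t=1}^Td_t\leq\Gamma\Big(B+\sum_{t=1}^T\eta_t\Big).
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Consider the sums over ordered pairs
\begin{align*}
\Phi_t&=\sum_{i,j}\|x_i(t)-x_j(t)\|,\\
S_t&=\sum_{i,j}\|x_i(t+1)-x_j(t)\|,\\
W_t&=\sum_{i,j}a_{ij}(t)\|x_i(t+1)-x_j(t)\|.
\end{align*}
By (\ref{mix}), (\ref{step}) and the triangle inequality, every point $u$ satisfies
\begin{equation*}
\|x_k(t+1)-u\|\leq\eta_t+\sum_ja_{kj}(t)\|x_j(t)-u\|.
\end{equation*}
Take $u=x_i(t)$ and sum over all pairs $(i,k)$. Since $\sum_ka_{kj}(t)=1$, we get
\begin{equation*}
S_t\leq n^2\eta_t+\Phi_t.
\end{equation*}
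Next take $u=x_i(t+1)$. The left side vanishes for $k=i$, so we sum only over the pairs with $k\neq i$. Since $\sum_{k\neq i}a_{kj}(t)=1-a_{ij}(t)$, we get
\begin{equation*}
\Phi_{t+1}\leq n^2\eta_t+S_t-W_t.
\end{equation*}
Together these give $W_t\leq\Phi_t-\Phi_{t+1}+2n^2\eta_t$, and hence
\begin{equation}\label{length}
\sum_{t=1}^TW_t\leq n^2\Big(B+2\sum_{t=1}^T\eta_t\Big).
\end{equation}

For $t\leq2U$ we use $d_t\leq B$. For $t>2U$, draw the segment from $x_j(s)$ to $x_i(s+1)$ whenever $j\in\mathcal{N}_i(s)$ and $t-2U\leq s<t$. The segments with $j=i$ join the successive states of each agent. The others link all agents together, because these $2U$ rounds contain a whole block of Assumption \ref{as1}. So the segments form a connected figure containing every $x_i(t)$, and $d_t$ is at most their total length. Each segment has weight at least $l$ in $W_s$, so
\begin{equation*}
d_t\leq\frac1l\sum_{s=t-2U}^{t-1}W_s.
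\end{equation*}
Summing over $t$ gives $\sum_{t=1}^Td_t\leq2UB+\frac{2U}{l}\sum_{t=1}^TW_t$, and the lemma follows from (\ref{length}).
\end{IEEEproof}

\begin{remark}
The network enters (\ref{explicit}) only through $\Gamma=4n^2U/l$, whereas the network constant in \cite{qin} exceeds $l^{-(n-1)U}$. The order $n^2U/l$ is that of the worst-case convergence time of averaging, which is determined in \cite{noot} by a longer argument.
\end{remark}

It remains to combine the three lemmas.

\textbf{Proof of Theorem 1.}
Both $x_i(t)$ and $y_j(t)$ lie within distance $d_t$ of $x_j(t)$. Thus, by Assumption \ref{as2} and Lemma \ref{le-bias},
\begin{equation*}
\begin{split}
&f_j^t(x_i(t))-f_j^t(x^*(t))\\
&\leq Gd_t+\langle\nabla f_j^t(x_j(t)),x_j(t)-x^*(t)\rangle\\
&\leq2Gd_t+\langle\nabla f_j^t(x_j(t)),y_j(t)-x^*(t)\rangle\\
&\leq2Gd_t+B\nu_t+\mathbb{E}_t\langle\widetilde g_j(t),y_j(t)-x^*(t)\rangle
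\end{split}
\end{equation*}
where the last step uses that $y_j(t)-x^*(t)$ is $\mathcal{F}_t$-measurable and has norm at most $B$. Let $X_t=\mathbb{E}_t[Z_t]-Z_t$. Averaging over $j$ and summing over $t$, we obtain for every $i$
\begin{equation}\label{split}
\mathcal{R}_i^d(T)\leq\sum_{t=1}^T\big(2Gd_t+B\nu_t+Z_t+X_t\big).
\end{equation}

The variable $X_t$ is $\mathcal{F}_{t+1}$-measurable, with $\mathbb{E}_t[X_t]=0$ and $|X_t|\leq2B\alpha_t$. Bounding the exponential by its chord on this range gives
\begin{equation*}
\mathbb{E}_t[e^{\theta X_t}]\leq\cosh(2\theta B\alpha_t)\leq e^{2\theta^2B^2\alpha_t^2}.
\end{equation*}
By successive conditioning, $\exp\big(\sum_{t=1}^T(\theta X_t-2\theta^2B^2\alpha_t^2)\big)$ has mean at most $1$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{conc}
\sum_{t=1}^TX_t\leq2\theta B^2\sum_{t=1}^T\alpha_t^2+\frac1\theta\ln\frac1\delta.
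\end{equation}
This event does not depend on $i$. Inserting Lemma \ref{le-net}, (\ref{linear}) and (\ref{conc}) into (\ref{split}) and using $2G\leq\alpha_t$ gives (\ref{explicit}). Finally, (\ref{order}) follows because $\nu_t=\mathcal{O}(\gamma_t^{\epsilon-1}+(\gamma_t^2+1)/\alpha_t)$ and $1\leq1/\beta_{T+1}$. \hfill$\blacksquare$

\section{Conclusions}\label{se4}

In this paper, the high probability dynamic regret bound of \cite{qin} has been proved from one bias estimate, two telescoping sums and one exponential moment. The convergence theory of products of stochastic matrices turns out to be unnecessary, since the sum of pairwise distances controls the accumulated disagreement directly. The algorithm is unchanged, so we refer to \cite{qin} for a simulation. Lemma \ref{le-net} uses nothing about the local update except the step bound (\ref{step}), and it can be applied to other distributed methods that perturb a doubly stochastic averaging step.

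\end{document}
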